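# A SHORT PROOF OF HALL'S LAW OF THE ITERATED LOGARITHM FOR KERNEL REGRESSION ESTIMATORS

Claude

*Autonomous unpublished manuscript*

An elementary proof is given of Hall's law of the iterated logarithm for a kernel regression estimator at a fixed point, conditional on a multivariate random design. As in Hall's theorem, the errors are independent and identically distributed with only finite variance, the design density is continuous and positive at the point, and the bandwidth obeys monotonicity and regular growth conditions. The kernel is compactly supported and, in two or more dimensions, spherically symmetric. Its profile need only be right continuous and of bounded variation. The proof rests on one estimate of a moment generating function and on writing the sum of the errors in a shrinking window as a difference of two random walks.

*AMS subject classifications.* Primary 60F15, 60G50; secondary 62G08.

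*Key words and phrases.* Bounded variation, fixed design, kernel regression, law of the iterated logarithm, maximal inequality.

## 1. Introduction.

Suppose that we observe

$$Y_i=g(x_i)+e_i,\qquad 1\le i\le n,$$

where the design points $x_i\in\mathbb R^d$ are held fixed and the errors $e_i$ are independent copies of a centred random variable with finite variance. Given a kernel $L$ and a bandwidth $h_n$, the value of $g$ at a point $x$ is estimated by

$$\hat g(x)=\sum_{i=1}^n Y_iL\{(x-x_i)/h_n\}\Big/\sum_{i=1}^n L\{(x-x_i)/h_n\}.\tag{1.1}$$

Under conditions recalled in Section 2, Hall [7] proved a law of the iterated logarithm (LIL) for $\hat g(x)-E\hat g(x)$, valid for almost every realization of a random design. The purpose of this paper is to give a short, self-contained proof of that theorem. We keep Hall's assumptions on the errors, bandwidth and design, and weaken his assumption on the kernel.

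Before Hall, Härdle [8] and Stadtmüller [12] had used strong approximation to obtain laws suited to univariate designs. Lai and Wei [9] had treated general arrays of weights, assuming moments of order greater than two. Hall's argument uses both the uniform and the nonuniform Berry–Esseen inequality. Its longest part controls the estimator between consecutive terms of a geometric subsequence. There the kernel is expanded in an infinite Taylor series, two maximal inequalities are applied, and the resulting double series of probabilities are summed. This step is the reason for his bounds on all derivatives of the kernel.

Functional and compact LILs for local empirical processes and related arrays were later obtained by Deheuvels and Mason [4], Einmahl and Mason [6] and Arcones [1]. Together with Fubini's theorem, such results offer another route to laws of Hall's type, but they depend on Gaussian approximation or on the general theory of empirical processes. We know of no earlier proof of Hall's theorem that avoids both normal approximation and that theory.

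Our method is based on two observations. First, as $n$ grows, an index enters the window $\{i\le n:\|x-x_i\|<ah_n\}$ at most once and leaves it at most once. The sum of the errors in the window is therefore a random walk of arrivals minus a random walk of departures, and Doob's inequality controls each. The kernel is a signed mixture of indicators of windows, so Jensen's inequality transfers the bound to the estimator. Smooth pieces and jumps of the kernel need no separate treatment. Second, tail probabilities along the subsequence are needed only up to a factor $k^{o(1)}$ at the $k$th term. After a single truncation, a second-order expansion of the moment generating function gives that accuracy, for the upper and lower bounds alike.

Several ingredients are borrowed. The truncation level and the first-moment treatment of the remainder come from de Acosta's proof [3] of the Hartman–Wintner theorem. Lemma 3.1 combines the Borel–Cantelli lemmas with a simple case of the Gärtner–Ellis theorem ([5], Section 2.3), which we prove directly. Mokkadem, Pelletier and Thiam [10] have studied deviations of (1.1) by that method, assuming exponential moments. The Stieltjes representation of a kernel goes back at least to Nadaraya [11], and counting arrivals and departures is standard in queueing theory. From [7] we retain the classical blocking scheme and the binomial estimate for the design. Hall also reorders indices to turn sums over nested sets into partial sums, and that device is the closest precursor of our Lemma 3.3.

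Section 2 states the theorem. Four lemmas are proved in Section 3 and combined in Section 4.

## 2. Main theorem.

We take the kernel to have one of the two forms

$$L(u)=K(\|u\|)\quad(d\ge1),\qquad\text{or}\qquad L(u)=K(u)\quad(d=1).\tag{2.1}$$

Here $K$ is right continuous and of bounded variation, $K(y)=0$ for $|y|\ge A$ with some $0<A<\infty$, and $\int L=1$. Negative values are allowed. In [7], $K$ has bounded derivatives on each of finitely many intervals $[a_{l-1},a_l)$ and vanishes elsewhere, so all the kernels of Hall's theorem are included.

The errors are independent and identically distributed, and are scaled so that

$$E(e_i)=0,\qquad E(e_i^2)=1.\tag{2.2}$$

The bandwidth satisfies

$$h_n\downarrow0,\qquad nh_n^d\uparrow\infty,\qquad nh_n^d\asymp n^\alpha\ell(n),\tag{2.3}$$

for some $0<\alpha<1$ and some slowly varying function $\ell$. The symbol $\asymp$ indicates that the ratio of the two sides is bounded away from zero and infinity.

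The design $x_1,x_2,\dots$ is a realization of independent draws from a distribution having a density $f$ near $x$, with

$$f\text{ continuous at }x,\qquad f(x)>0.\tag{2.4}$$

As in [7], "$\mathscr X$ probability" refers to the law of this sequence. All other probabilities and expectations concern the errors, with the design held fixed.

**THEOREM.** *Assume (2.1)–(2.4), with $K$ as described after (2.1). Then for every design in a set of $\mathscr X$ probability 1,*

$$\limsup_{n\to\infty}\left(\frac{nh_n^d}{\log\log nh_n^d}\right)^{1/2}\{\hat g(x)-E\hat g(x)\}=\left\{\frac{2\int L^2}{f(x)}\right\}^{1/2}\quad\text{almost surely.}\tag{2.5}$$

Applying the theorem to the errors $-e_i$ shows that the corresponding lower limit is the negative of the right-hand side. Hence (2.5) also holds for $|\hat g(x)-E\hat g(x)|$.

The proof uses the design only through the counting property (3.4) below. Thus (2.5) holds for any nonrandom design with that property, $f(x)$ being read as the positive constant appearing there.

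## 3. Preparatory lemmas.

The first lemma converts estimates of moment generating functions into almost sure limits.

**LEMMA 3.1.** *Let $Z_2,Z_3,\dots$ be random variables and let $v>0$. If*

$$E\exp(tZ_k)\le k^{vt^2/2+o(1)}\quad\text{as }k\to\infty,\text{ for each }t>0,$$

*then $\limsup Z_k/\log k\le(2v)^{1/2}$ almost surely. If the hypothesis holds with equality and the $Z_k$ are independent, then the conclusion holds with equality.*

PROOF. By scaling we may take $v=1$. Markov's inequality gives $P(Z_k>t\log k)\le k^{-t^2/2+o(1)}$. This is summable when $t>\sqrt2$, and the first assertion follows from the Borel–Cantelli lemma.

For the second, let $0<\delta<t$. By considering whether $Z_k/\log k$ lies in, below or above the interval $(t-\delta,t+\delta]$, we see that

$$\begin{aligned}\exp(tZ_k)\le{}&k^{t(t+\delta)}I\{Z_k>(t-\delta)\log k\}\\&+k^{\delta(t-\delta)}\exp\{(t-\delta)Z_k\}+k^{-\delta(t+\delta)}\exp\{(t+\delta)Z_k\}.\end{aligned}$$

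The left-hand side has mean $k^{t^2/2+o(1)}$. Each of the last two terms has mean $k^{(t^2-\delta^2)/2+o(1)}$, which is of smaller order. Therefore

$$P\{Z_k>(t-\delta)\log k\}\ge k^{-t^2/2-t\delta+o(1)}.$$

If $t<\sqrt2$ and $\delta$ is small, these probabilities have infinite sum. By independence, $\limsup Z_k/\log k\ge t-\delta$ almost surely. Let $\delta\downarrow0$ and then $t\uparrow\sqrt2$. □

**LEMMA 3.2.** *Assume (2.2), and let $\tau_k$ be positive numbers with $\tau_k\to\infty$ and $\sum_{j\le k}\tau_j=O(\tau_k)$. Put*

$$\xi_{ki}=\tau_k^{-1}\big[e_iI(|e_i|\le\tau_k)-E\{e_iI(|e_i|\le\tau_k)\}\big],\qquad\psi_k(t)=\log E\exp(t\xi_{k1}).$$

*Then*

$$\tau_k^2\psi_k(t)\to t^2/2\quad\text{uniformly on bounded sets of }t,\tag{3.1}$$

$$\sum_k\tau_k^2\,E|\tau_k^{-1}e_1-\xi_{k1}|<\infty.\tag{3.2}$$

PROOF. We have $|\xi_{k1}|\le2$ and $E\xi_{k1}=0$. By dominated convergence,

$$\tau_k^2E\xi_{k1}^2\to1,\qquad\tau_k^2E|\xi_{k1}|^3\le8E\{e_1^2\min(1,|e_1|/\tau_k)\}\to0.$$

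Taylor's formula now gives $E\exp(t\xi_{k1})=1+\tau_k^{-2}\{t^2/2+o(1)\}$ uniformly for bounded $t$. Taking logarithms proves (3.1).

Choose $C$ so that $\sum_{j\le k}\tau_j\le C\tau_k$ for all $k$. Using the largest $k$ with $\tau_k<y$, if there is one, we obtain $\sum_k\tau_kI(\tau_k<y)\le Cy$ for all $y\ge0$. Since $Ee_1=0$, the variable $e_1-\tau_k\xi_{k1}$ equals $e_1I(|e_1|>\tau_k)$ minus its mean. The series in (3.2) is therefore at most

$$2E\Big\{|e_1|\sum_k\tau_kI(\tau_k<|e_1|)\Big\}\le2CE(e_1^2).\qquad\square$$

The next lemma is the arrival and departure argument.

**LEMMA 3.3.** *Let $\xi_1,\xi_2,\dots$ be independent, identically distributed, bounded and centred, and put $\psi(t)=\log E\exp(t\xi_1)$. Let $W_m,\dots,W_{m'}$ be nonrandom finite sets of indices such that, for each $i$, the values of $n$ with $i\in W_n$ are consecutive. Suppose that at most $D$ indices belong to some but not all of the sets. Then for $t>0$,*

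$$E\exp\Big(t\max_{m\le n\le m'}\Big|\sum_{i\in W_n}\xi_i-\sum_{i\in W_m}\xi_i\Big|\Big)\le8\exp\big[\tfrac12D\{\psi(2t)+\psi(-2t)\}\big].$$

PROOF. Put $U_n=W_m\cup\dots\cup W_n$. The difference inside the absolute value is $R_n-R_n'$, where

$$R_n=\sum_{i\in U_n\setminus W_m}\xi_i,\qquad R_n'=\sum_{i\in U_n\setminus W_n}\xi_i.$$

The set of arrivals $U_n\setminus W_m$ increases with $n$. So does the set of departures $U_n\setminus W_n$, because an index which has left never returns. Both sets have at most $D$ elements.

Thus $R_n$ has independent centred increments, and $M_n=\exp(sR_n)$ is a positive submartingale for each real $s$. Doob's inequality $E\max_nM_n^2\le4EM_{m'}^2$ and the fact that $\psi\ge0$ give

$$E\max_n\exp(2sR_n)\le4\exp\{D\psi(2s)\}.$$

The same holds for $R_n'$, using its own filtration. By the Cauchy–Schwarz inequality,

$$E\max_n\exp\{s(R_n-R_n')\}\le4\exp\big[\tfrac12D\{\psi(2s)+\psi(-2s)\}\big].$$

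Add the bounds for $s=t$ and $s=-t$. □

We now write the kernel as a mixture of indicators. In the first case of (2.1), put $B_a=\{u:\|u\|<a\}$ for $a>0$. In the second, put $B_a=[0,a)$ for $a>0$ and $B_a=[a,0)$ for $a<0$. Negative values of $a$ occur only in this second case. In both cases the set $hB_a=B_{ha}$ increases with $h>0$. Its volume is denoted by $|hB_a|$.

Let $\mu$ be the finite signed measure equal to $-dK$ on $(0,A]$ and, in the second case, to $dK$ on $[-A,0)$. Then for every $u$,

$$L(u)=\int I(u\in B_a)\,\mu(da).\tag{3.3}$$

Since $K^2$ is also right continuous and of bounded variation, $L^2$ has a representation of the same form.

**LEMMA 3.4.** *Assume (2.1), (2.3) and (2.4). With $\mathscr X$ probability 1,*

$$\#\{i\le n:x-x_i\in h_nB_a\}\big/(nh_n^d)\to f(x)|B_a|\quad\text{for every rational }a.\tag{3.4}$$

*For any design satisfying (3.4), and any integers $p,q\to\infty$ with $p\asymp q$,*

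$$\#\{i\le p:x-x_i\in h_qB_a\}=ph_q^d\{f(x)|B_a|+o(1)\}\quad\text{uniformly in }0<|a|\le A,\tag{3.5}$$

$$\sum_{i=1}^pL\{(x-x_i)/h_q\}^j=ph_q^d\Big\{f(x)\int L^j+o(1)\Big\},\qquad j=1,2.\tag{3.6}$$

PROOF. Under the design distribution, the count in (3.4) is binomial with mean $\nu_n\sim f(x)|B_a|nh_n^d$. By Bernstein's inequality, for $0<\varepsilon<1$ it differs from $\nu_n$ by more than $\varepsilon\nu_n$ with probability at most $2\exp(-\varepsilon^2\nu_n/3)$. This is summable, since $\nu_n\ge n^{\alpha/2}$ for large $n$. The Borel–Cantelli lemma gives (3.4).

The count is monotone in $a$ on each half-line, and the limit is continuous and tends to zero as $a\to0$. Hence the convergence in (3.4) is uniform over bounded sets of real $a$. By the monotonicity conditions in (2.3), $(h_q/h_p)^d$ lies between $1$ and $p/q$. We may therefore take $n=p$ and replace $a$ by $ah_q/h_p$, which gives (3.5). Integrating (3.5) against the measures representing $L$ and $L^2$ gives (3.6). □

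## 4. Proof of main theorem.

Fix a design satisfying (3.4), and put

$$w_{ni}=L\{(x-x_i)/h_n\},\qquad S_n=\sum_{i=1}^nw_{ni}e_i,\qquad\sigma^2=f(x)\int L^2.$$

For large $n$, the sequence $b_n=(nh_n^d\log\log nh_n^d)^{1/2}$ is positive and nondecreasing. We have $\hat g(x)-E\hat g(x)=S_n/\sum_{i\le n}w_{ni}$, and by (3.6) the denominator is asymptotic to $f(x)nh_n^d$. The theorem is therefore equivalent to

$$\limsup_{n\to\infty}S_n/b_n=\sqrt2\,\sigma\quad\text{almost surely.}\tag{4.1}$$

We begin with a truncation and an estimate which serve for both halves of (4.1). Let $c>1$, and for $k\ge2$ define

$$m_k=\lfloor c^k\rfloor,\qquad N_k=m_kh_{m_k}^d,\qquad\tau_k=(N_k/\log k)^{1/2}.$$

By (2.3), $\log\log N_k\sim\log k$, so that $b_{m_k}\sim\tau_k\log k$. Moreover, $\tau_k\asymp\rho_k$, where $\rho_k=\{m_k^\alpha\ell(m_k)/\log k\}^{1/2}$. As $y\to\infty$, $\ell(\lambda y)/\ell(y)\to1$ locally uniformly in $\lambda>0$ ([2], Theorem 1.2.1), whence $\rho_{k+1}/\rho_k\to c^{\alpha/2}>1$. Thus $\tau_k$ satisfies the hypotheses of Lemma 3.2.

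With $\xi_{ki}$ as in that lemma, set

$$T_{kn}=\sum_{i=1}^nw_{ni}\xi_{ki},\qquad m_k\le n\le m_{k+1}.$$

All maxima over $n$ below are taken over this range. The weights are bounded. An index $i$ contributes to one of these sums only if $i\le m_{k+1}$ and $x-x_i\in h_{m_k}B_a$ with $|a|=A$. By (3.5), the number of such indices is $O(N_k)=O(\tau_k^2\log k)$. Hence, by (3.2),

$$E\sum_k\frac{\max_n|\tau_k^{-1}S_n-T_{kn}|}{\log k}\le C\sum_k\tau_k^2E|\tau_k^{-1}e_1-\xi_{k1}|<\infty$$

for some constant $C$. The series on the left therefore converges almost surely, and so

$$\max_n|\tau_k^{-1}S_n-T_{kn}|=o(\log k)\quad\text{almost surely.}\tag{4.2}$$

Write $T_k=T_{k,m_k}=T_k'+T_k''$, where $T_k'$ contains the terms with $i\le m_{k-1}$ and $T_k''$ those with $m_{k-1}<i\le m_k$. By (3.6), the sums of the squared weights in $T_k$, $T_k'$ and $T_k''$ are asymptotic to $vN_k$, with

$$v=\sigma^2,\qquad v=c^{-1}\sigma^2,\qquad v=(1-c^{-1})\sigma^2,$$

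respectively. Let $Z_k$ be any of these three sums. It has $O(N_k)$ nonzero weights, all bounded, so (3.1) gives for every real $t$,

$$\log E\exp(tZ_k)=\sum_i\psi_k(tw_{m_k,i})=\tau_k^{-2}\{vN_kt^2/2+o(N_k)\}=\{vt^2/2+o(1)\}\log k,\tag{4.3}$$

where $i$ runs over the indices occurring in $Z_k$.

**STEP (i). Upper bound.** Put $\Delta_k=\max_n|T_{kn}-T_k|$. We bound $T_k$ in Part (a) and $\Delta_k$ in Part (b).

PART (a). *The subsequence.* By (4.3) and Lemma 3.1,

$$\limsup_{k\to\infty}T_k/\log k\le\sqrt2\,\sigma\quad\text{almost surely.}\tag{4.4}$$

PART (b). *The gaps.* For $0<|a|\le A$, define

$$W_n(a)=\{i\le n:x-x_i\in h_nB_a\},\qquad\Delta_k(a)=\max_n\Big|\sum_{i\in W_n(a)}\xi_{ki}-\sum_{i\in W_{m_k}(a)}\xi_{ki}\Big|.$$

Since $h_n$ is nonincreasing, the values of $n$ for which a given $i$ lies in $W_n(a)$ are consecutive. For $m_k\le n\le m_{k+1}$,

$$\{i\le m_k:x-x_i\in h_{m_{k+1}}B_a\}\subseteq W_n(a)\subseteq\{i\le m_{k+1}:x-x_i\in h_{m_k}B_a\}.$$

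By (3.5), the sizes of the two outer sets differ, uniformly in $a$, by

$$f(x)|B_a|\Big(\frac{m_{k+1}}{m_k}N_k-\frac{m_k}{m_{k+1}}N_{k+1}\Big)+o(N_k).$$

Since $N_{k+1}\ge N_k$, Lemma 3.3 applies for every $a$ with the same value

$$D=D_k=\{\eta+o(1)\}N_k,\qquad\text{where }\eta=f(x)|B_A|(c-c^{-1}).$$

By (3.3), $\Delta_k\le\int\Delta_k(a)\,|\mu|(da)$. Let $V>0$ be the total mass of $|\mu|$. We apply in turn Jensen's inequality for the probability measure $|\mu|/V$, Lemma 3.3 and (3.1), obtaining for each $t>0$,

$$\begin{aligned}E\exp(t\Delta_k)&\le V^{-1}\int E\exp\{tV\Delta_k(a)\}\,|\mu|(da)\\&\le8\exp\big[\tfrac12D_k\{\psi_k(2tV)+\psi_k(-2tV)\}\big]=k^{2\eta V^2t^2+o(1)}.\end{aligned}$$

Lemma 3.1, with $v=4\eta V^2$, now yields

$$\limsup_{k\to\infty}\Delta_k/\log k\le V(8\eta)^{1/2}\quad\text{almost surely.}\tag{4.5}$$

For large $k$ and $m_k\le n\le m_{k+1}$, we have $T_{kn}\le T_k+\Delta_k$ and $b_n\ge b_{m_k}\sim\tau_k\log k$. Hence (4.2), (4.4) and (4.5) give

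$$\limsup_{n\to\infty}S_n/b_n\le\sqrt2\,\sigma+V(8\eta)^{1/2}\quad\text{almost surely.}$$

Let $c\downarrow1$ along a sequence. Then $\eta\to0$, and the upper bound in (4.1) follows.

**STEP (ii). Lower bound.** The variables $T_k''$ depend on disjoint blocks of errors and so are independent. By (4.3) and Lemma 3.1, almost surely,

$$\limsup_{k\to\infty}\frac{T_k''}{\log k}=\sqrt2\,\sigma(1-c^{-1})^{1/2},\qquad\limsup_{k\to\infty}\frac{-T_k'}{\log k}\le\sqrt2\,\sigma c^{-1/2}.$$

Together with (4.2), these relations give

$$\limsup_{n\to\infty}\frac{S_n}{b_n}\ge\limsup_{k\to\infty}\frac{T_k'+T_k''}{\log k}\ge\sqrt2\,\sigma\{(1-c^{-1})^{1/2}-c^{-1/2}\}\quad\text{almost surely.}$$

Letting $c\to\infty$ along a sequence proves the lower bound in (4.1), and with it the theorem. □

## REFERENCES

[1] ARCONES, M. A. (1997). The law of the iterated logarithm for a triangular array of empirical processes. *Electron. J. Probab.* **2** (5) 1–39.

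[2] BINGHAM, N. H., GOLDIE, C. M. and TEUGELS, J. L. (1987). *Regular Variation.* Cambridge Univ. Press.

[3] DE ACOSTA, A. (1983). A new proof of the Hartman–Wintner law of the iterated logarithm. *Ann. Probab.* **11** 270–276.

[4] DEHEUVELS, P. and MASON, D. M. (1994). Functional laws of the iterated logarithm for local empirical processes indexed by sets. *Ann. Probab.* **22** 1619–1661.

[5] DEMBO, A. and ZEITOUNI, O. (1998). *Large Deviations Techniques and Applications*, 2nd ed. Springer, New York.

[6] EINMAHL, U. and MASON, D. M. (1997). Gaussian approximation of local empirical processes indexed by functions. *Probab. Theory Related Fields* **107** 283–311.

[7] HALL, P. (1991). On iterated logarithm laws for linear arrays and nonparametric regression estimators. *Ann. Probab.* **19** 740–757.

[8] HÄRDLE, W. (1984). A law of the iterated logarithm for nonparametric regression function estimators. *Ann. Statist.* **12** 624–635.

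[9] LAI, T. L. and WEI, C. Z. (1982). A law of the iterated logarithm for double arrays of independent random variables with applications to regression and time series models. *Ann. Probab.* **10** 320–335.

[10] MOKKADEM, A., PELLETIER, M. and THIAM, B. (2007). Large and moderate deviations principles for kernel estimators of the multivariate regression. arXiv:math/0703341.

[11] NADARAYA, E. A. (1965). On non-parametric estimates of density functions and regression curves. *Theory Probab. Appl.* **10** 186–190.

[12] STADTMÜLLER, U. (1984). A note on the law of the iterated logarithm for weighted sums of random variables. *Ann. Probab.* **12** 35–44.
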